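# Nonparametric Matrix Response Regression When the Images Have Low Rank but Their Mean Does Not

Claude

*Autonomous unpublished manuscript*

**Summary.** Low-rank methods for image responses assume that the mean image has low rank. The usual justification concerns individual images, whose average generally has full rank. We study what low rank of the individual images is worth when the pixel noise is independent Gaussian, with known variance $\sigma^2$ and a known rank bound $r$. For $m\ge p/r$ matrices of size $p\times p$, the minimax squared Frobenius risk for estimating their average is, up to universal constants,
$$
\sigma^2\min\Big[\frac{p^2}{m},\ r^2\Big\{1+\frac{\log(p/r)}{\log(e+rm/p)}\Big\}\Big].
$$
For fixed $\delta>0$, the risk therefore stays of order $\sigma^2r^2$ throughout $(p/r)^{1+\delta}\le m\le (p/r)^2$. We deduce the pointwise minimax rate of nonparametric regression for every design. This requires a Hölder exponent at most one, a bounded aspect ratio, and a model that allows between-image variance of order $\sigma^2rp\log(ep/r)$ or more. Our optimal estimator takes exponential time, while a closed-form estimator attains $\sigma^2\min(p^2/m,\,rp/\sqrt m)$. At $r=\sigma=1$ and $m=p$ the two rates are $\log p$ and $\sqrt p$. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves the latter by a power of $p$.

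## 1. Introduction

### 1.1 Motivation

Many neuroimaging studies record a matrix for each subject or trial, such as a calcium imaging frame or a connectivity matrix, and ask how its mean depends on covariates. Hu, Pan, Kong and Shen (2021) proposed estimating $g(x)=E(Y\mid X=x)$ by taking a kernel average and thresholding its singular values. Their theory assumes that $g(x)$ has low rank, and they motivate this by the low rank of noiseless images.

These two properties differ. When subjects have their own singular vectors, the mean of their low-rank images can have full rank. The same happens when one reduces the number of covariates to escape the curse of dimensionality, which Hu et al. name as a drawback of their method. Even if $E(Y\mid X,X')$ has rank one, $E(Y\mid X)$ can be any matrix. Low rank of each image is an assumption that survives averaging over subjects and omitted covariates. We ask how much it helps in estimating $g$.

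### 1.2 Challenges and contributions

Smoothing first destroys the structure. Every $p\times q$ matrix is an average of $m\ge q/r$ matrices of rank at most $r$. Hence no function of the average of $m$ noisy images improves on the worst-case risk $\sigma^2pq/m$. Denoising first is also inadequate. It erases components that are weak in each image but shared by many, and this bias does not average out.

Earlier work places the structure on the estimand. Koltchinskii, Lounici and Tsybakov (2011) and Donoho and Gavish (2014) studied a single low-rank matrix. Zhou (2019) obtained nearly minimax rates, under entrywise sampling, for a smooth matrix function that has low rank together with its derivatives. Lyu and Xia (2023) and Agterberg (2026) found computational barriers when the matrices share a low-rank signal or a subspace. The closest problem that we know is that of Collier and Dalalyan (2019), who estimated a sum of Gaussian mean vectors of which few are nonzero. They also observed a gap between exhaustive search and thresholding. In our problem all summands may be nonzero, and they need not share anything.

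We make three contributions.

First, we determine the minimax rate for an average of $m\ge p/r$ low-rank matrices of bounded aspect ratio in Gaussian noise, including its logarithmic factor. The rate has a long plateau whose height does not depend on the image size. No signal strength, eigengap or incoherence condition is needed. The result gives the regression rate for every design under Assumptions 1–3 below.

Second, we construct an estimator of a linear functional of one low-rank matrix. Its bias is controlled by the rank, and it concentrates much more strongly than the linear estimator.

Third, we give a closed-form procedure that applies singular value thresholding twice. For square images of rank one, a reduction shows that improving its rate by a power would solve a planted clique problem in hypergraphs.

## 2. Method

### 2.1 Model

Let $p\ge q\ge r\ge1$. At design points $x_1,\dots,x_n\in\mathbb R^s$ we observe the $p\times q$ matrices
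$$
Y_i=M_i+\sigma Z_i,\qquad \operatorname{rank}(M_i)\le r,\qquad E(M_i)=g(x_i). \tag{1}
$$
Here $M_i$ is the random noiseless image and $Z_i$ has independent standard normal entries. The rank of $g$ is unrestricted.

To estimate $g(x)$, we relabel the data so that the distances $d_i=\|x_i-x\|$ are nondecreasing, choose $m$, and estimate
$$
\bar M=m^{-1}(M_1+\dots+M_m)
$$
from $Y_1,\dots,Y_m$. The local average $\bar Y$ is the Nadaraya–Watson estimator with a uniform kernel. For the rest of this section we rescale so that $\sigma=1$.

### 2.2 Estimation of a linear functional

Write $s_j(\cdot)$ for singular values, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Let $B$ be a $k\times k$ diagonal matrix with positive diagonal, and let $\eta>0$. For complex $k\times k$ matrices, define
$$
F(X)=\sum_{j=1}^k\log\max\{s_j(X),\eta\},\qquad
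T_{B,\eta}(W)=\operatorname{Re}\operatorname{tr}(BW)+\frac1\pi\int_0^{2\pi}F(B^{-1}-e^{\mathrm i\theta}W)\cos\theta\,d\theta .
$$

**Proposition 1.** *There is a universal constant $C_0\ge1$ with the following property. Suppose that $\eta\ge C_0k^{1/3}$, $\|B\|_F\le1/10$ and $\|B\|_{\rm op}\le1/(10\eta)$. Let $M$ be a real $k\times k$ matrix of rank at most $r$. Let $G=Z+\mathrm iZ'$, where $Z$ and $Z'$ are independent standard Gaussian matrices. Then $T=T_{B,\eta}(M+G)$ satisfies*
$$
|E\,T-\operatorname{tr}(BM)|\le r,\qquad E\,e^{\lambda(T-ET)}\le e^{85r\lambda^2/\eta^2}\quad(|\lambda|\le\eta^2/9).
$$

The linear estimator has variance $\|B\|_F^2$. For the largest admissible $\eta$, the variance of $T$ is at most of order $r\|B\|_{\rm op}^2$. On typical pure noise the integral cancels the linear term exactly. The added imaginary noise makes the law of $G$ invariant under multiplication by $e^{\mathrm i\theta}$, so the bias becomes a Fourier coefficient of a subharmonic function. The construction was suggested by the small bias of outlying eigenvalues of nonsymmetric matrices (Tao, 2013; Chen, Cheng and Fan, 2021).

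### 2.3 Estimation of the average

We estimate many linear functionals of $\bar M$ and find a matrix that agrees with all the estimates. This last step is familiar from robust mean estimation (Catoni and Giulini, 2017).

**Algorithm 1.**

**Input:** $Y_1,\dots,Y_m$ and $r$.

**Step 1:** Set $y=\max(1,rm/p)$, $t=\max\{1,p/(rm)\}^{1/2}$ and $\kappa=\lceil\sqrt y\rceil+1$. Put $J_{-1}=0$ and $J_l=r\kappa^{l+2}$ for $l\ge0$. Let $K$ be the least $l\ge0$ with $J_l\ge q$.

**Step 2:** For $0\le l\le K$, define
$$
|A|_l=\max\big(\|A\|_F,\ J_{l-1}^{1/2}\|A\|_{\rm op}\big),\qquad \mathcal A_l=\{A\in\mathbb R^{p\times q}:\operatorname{rank}(A)\le J_l,\ |A|_l\le1\}.
$$
Take a smallest $1/4$-net $\mathcal N_l\subset\mathcal A_l$ in the norm $|\cdot|_l$.

**Step 3:** Draw independent standard Gaussian matrices $Z_i'$. If $l=0$ or $A=0$, set $\hat\theta_{l,A}=\langle A,\bar Y\rangle$. Otherwise take the compact singular value decomposition $A=U\Sigma V^T$ of $A\in\mathcal N_l$ and set
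$$
\hat\theta_{l,A}=\frac{10C_0t}{m}\sum_{i=1}^mT_{B,\eta}\{U^T(Y_i+\mathrm iZ_i')V\},\qquad B=\frac{\Sigma}{10C_0t},\quad \eta=C_0tJ_{l-1}^{1/2}.
$$

**Output:** a minimizer $\hat M$ of $S\mapsto\max_l\max_{A\in\mathcal N_l}|\hat\theta_{l,A}-\langle A,S\rangle|$.

Averaging over the $Z_i'$ removes the randomization without increasing the risk. The nets have exponential size, so we also give a fast procedure. Let $D_\lambda$ denote soft thresholding of singular values at level $\lambda$ (Cai, Candès and Shen, 2010).

**Proposition 2.** *Let $\lambda=4\sqrt p$, $\bar D=m^{-1}\sum_{i\le m}D_\lambda(Y_i)$ and $\tilde M=\bar D+D_{\lambda/\sqrt m}(\bar Y-\bar D)$. For all fixed $M_1,\dots,M_m$ of rank at most $r$ and a universal constant $C$,*
$$
E\|\tilde M-\bar M\|_F^2\le C\min(pq/m,\ rp/\sqrt m).
$$

## 3. Theory

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. For $N\in\{p,q\}$, put
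$$
\ell_N(m)=1+\frac{\log(q/r)}{\log(e+rm/N)},\qquad \Psi_N(m)=\min\{pq/m,\ r^2\ell_N(m)\}.
$$
Since $\Psi_q\le\Psi_p\le\log(ep/q)\,\Psi_q$, these two functions have the same order when $p/q$ is bounded.

**Assumption 1.** In model (1), the matrices $M_1,\dots,M_n,Z_1,\dots,Z_n$ are independent.

**Assumption 2.** For some $0<\alpha\le1$ and $L\ge0$, we have $\|g(u)-g(v)\|_F\le L\|u-v\|^\alpha$ for all $u,v$.

**Assumption 3.** We have $E\|M_i-g(x_i)\|_F^2\le\tau^2$ for all $i$, where $\tau^2\ge\sigma^2rp\log(eq/r)$.

Assumption 2 is the Frobenius form of the smoothness condition of Hu et al. Assumption 3 bounds the variation between images. Its lower bound on $\tau$ concerns the size of the model, and the actual variation may be zero. Per pixel, the model must allow a fraction $(r/q)\log(eq/r)$ of the noise variance. The parameters $r,\sigma,\tau,L,\alpha$ are known. The design is arbitrary, so boundary points are covered, as are random designs after conditioning.

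Our first theorem concerns fixed images in independent Gaussian noise and does not use Assumptions 2 and 3. Let
$$
R_m=\inf_{\hat M}\ \sup_{\operatorname{rank}(M_i)\le r,\ i\le m}E\|\hat M-\bar M\|_F^2 .
$$

**Theorem 3.** *For all $p\ge q\ge r\ge1$ and $m\ge1$,*
$$
c\Big\{\frac{rp}{m}+\Psi_q(m)\Big\}\le\frac{R_m}{\sigma^2}\le C\min\Big\{\frac{pq}{m},\ \Big(r^2+\frac{rp}{m}\Big)\ell_p(m)\Big\}.
$$
*The two upper bounds are attained by $\bar Y$ and by Algorithm 1. In particular, $R_m$ has order $\sigma^2\Psi_p(m)$ when $p/q$ is bounded and $m\ge p/r$.*

For square images the theorem gives the following regimes.

| Number of images | Order of $R_m/\sigma^2$ |
|---|---|
| $m<p/r$ | between $rp/m$ and $(rp/m)\log(ep/r)$ |
| $m$ of order $p/r$ | $r^2\log(ep/r)$ |
| $(p/r)^{1+\delta}\le m\le(p/r)^2$, with $\delta>0$ fixed | $r^2$ |
| $m\ge(p/r)^2$ | $p^2/m$ |

Up to a logarithm, the average is as easy to estimate as a matrix of rank $r$ until the error reaches $\sigma^2r^2$. Further images then bring almost nothing until the plain average catches up.

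Now let $R(x)$ be the minimax value of $E\|\hat g(x)-g(x)\|_F^2$ over all models (1) that satisfy Assumptions 1–3.

**Theorem 4.** *Under Assumptions 1–3, for every design and every $x$,*
$$
c\min_{1\le m\le n}\Big\{L^2d_m^{2\alpha}+\frac{\tau^2}{m}+\sigma^2\Psi_q(m)\Big\}\le R(x)\le C\min_{1\le m\le n}\Big\{L^2d_m^{2\alpha}+\frac{\tau^2}{m}+\sigma^2\Psi_p(m)\Big\}.
$$
*The two sides have the same order when $p/q$ is bounded.*

To interpret this, let $\rho(v)=\min_m(L^2d_m^{2\alpha}+v/m)$ be the classical rate for responses of total variance $v$. When $d_m$ has order $(m/n)^{1/s}$ and the minimum is interior, $\rho(v)$ has order $L^{2s/(2\alpha+s)}(v/n)^{2\alpha/(2\alpha+s)}$. For every aspect ratio, $R(x)$ is within a factor $C\log(eq/r)$ of
$$
\operatorname{median}\{\rho(\tau^2),\ \sigma^2r^2,\ \rho(\tau^2+\sigma^2pq)\}.
$$
The first entry is the rate without pixel noise, and the last is the Nadaraya–Watson rate. If $M_i=E(Y_i\mid X_i,X_i')$ for further covariates $X_i'$, the dimension of $X_i'$ does not enter.

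We finally turn to computation. The problem $\mathrm{PC}(n,p,\delta)$ is to distinguish two laws of an $n\times p\times p$ binary array. Under the null, the entries are independent fair bits. Under the alternative, the entries of a random box $I\times I'\times I''$ are set to one. Indices join $I$ independently with probability $n^{-1/2-\delta}$, and join $I'$ and $I''$ independently with probability $p^{-1/2-\delta}$.

The hypergraphic planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2020) concerns a random 3-uniform hypergraph on $N$ vertices with edge probability $1/2$. It asserts that, for fixed $\delta>0$, no randomized polynomial-time test detects a planted clique of size at most $N^{1/2-\delta}$ with vanishing error. We count real arithmetic and sampling from explicit univariate densities as unit operations.

**Theorem 5.** *Let $p=q\to\infty$, $r=\sigma=1$ and $n=\lceil p^\theta\rceil$, where $0<\theta<2$. Suppose that, for some $\gamma>0$, a randomized polynomial-time estimator of $E(M_1)$ has risk $O(p^{1-\gamma}/\sqrt n)$ uniformly over i.i.d. images of rank at most one with $\|M_i\|_F^2\le p$. Then, for all small $\delta>0$, a randomized polynomial-time test solves $\mathrm{PC}(n,p,\delta)$ with vanishing error. For $\theta=1$, this contradicts the hypergraphic planted clique conjecture.*

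The barrier thus appears even for constant $g$. It also applies to estimators of $\bar M$, because $E\|\bar M-E(M_1)\|_F^2\le p/n$ when $m=n$. For $\theta\ne1$, hardness requires the unbalanced analogue of the conjecture. All proofs are in the Supporting Information.

## 4. Discussion

Low rank of individual images can reduce the risk by a power of the image size, even when the mean has full rank. To obtain the full gain, an estimator has to examine the images separately.

Several questions remain. Theorem 3 leaves a logarithmic gap for $m<p/r$ and for very elongated matrices. We have not treated smoothness above one or adaptation to unknown parameters. Proposition 1 uses independent Gaussian pixels in an essential way, so the correlated errors in the simulations of Hu et al. are not covered. The results are theoretical, and the estimator of Proposition 2 has not been tested on data.

# Supporting Information

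Section S1 collects lemmas. Sections S2 and S3 prove the two propositions, Sections S4 and S5 prove Theorem 3, and Sections S6 and S7 prove Theorems 4 and 5. By scaling, we take $\sigma=1$.

## S1. Useful lemmas

The first two lemmas are published results.

**Lemma 1** (Pisier, 1986; Borell, 1975). *Let $\xi$ be a standard Gaussian vector.*

*(a) For Lipschitz $f$, we have $E\,e^{\lambda\{f(\xi)-Ef(\xi)\}}\le E\exp\{\pi^2\lambda^2\|\nabla f(\xi)\|^2/8\}$.*

*(b) The distance $\varrho$ from $\xi$ to a closed set of probability at least $1/2$ satisfies $P(\varrho>u)\le e^{-u^2/2}$. Hence $E\,e^{a\varrho^2}\le e^{4a}$ for $0\le a\le1/4$.*

**Lemma 2** (Bandeira, Boedihardjo and van Handel, 2023, Theorem 2.1 of the arXiv version). *Let $X=A_0+\sum_i\xi_iA_i$, with self-adjoint $d\times d$ matrices $A_i$, $d\ge2$, and independent standard normal $\xi_i$. Let $X_{\rm free}$ be obtained by replacing the $\xi_i$ with a free semicircular family. Put $\varsigma^2=\|\sum_{i\ge1}A_i^2\|_{\rm op}$ and $v^2=\|\operatorname{Cov}(X)\|_{\rm op}$. With probability at least $1-e^{-u^2}$, every eigenvalue of $X$ is within $C\{(v\varsigma)^{1/2}(\log d)^{3/4}+vu\}$ of the spectrum of $X_{\rm free}$.*

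**Lemma 3.** *Let $f$ be continuous, subharmonic and bounded below on $\mathbb C$, with $f(w)\le r\log|w|+O(1)$ as $|w|\to\infty$. Then $|\pi^{-1}\int_0^{2\pi}f(e^{\mathrm i\theta})\cos\theta\,d\theta|\le r$.*

*Proof.* Put
$$
\mu(u)=\frac1{2\pi}\int_0^{2\pi} f(e^{u+\mathrm i\theta})\,d\theta,\qquad a(u)=\frac1\pi\int_0^{2\pi} f(e^{u+\mathrm i\theta})\cos\theta\,d\theta .
$$
The Laplacian of $f(e^{u+\mathrm i\theta})$ in $(u,\theta)$ is nonnegative. Integrating it against $1\pm\cos\theta$ gives $2\mu''\pm(a''-a)\ge0$ as distributions. The convex function $\mu$ has limiting slope $0$ at $-\infty$ and at most $r$ at $+\infty$. Thus $\nu=a''-a$ is a signed measure of total variation at most $2r$.

The function $a+\frac12e^{-|\cdot|}*\nu$ solves $h''=h$ and grows at most linearly, so it vanishes. Hence $|a(0)|\le r$. ∎

Call a random vector $\xi$ *$v$-sub-Gaussian* if $E\,e^{\langle a,\xi\rangle}\le e^{v\|a\|^2/2}$ for all $a$. The next three lemmas use standard arguments.

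**Lemma 4.** *If $\xi$ is $v$-sub-Gaussian and $0\le\lambda v\|A\|_{\rm op}^2\le1/4$, then $E\,e^{\lambda\|A\xi\|^2}\le e^{2\lambda v\|A\|_F^2}$.*

*Proof.* For an independent standard Gaussian vector $\zeta$, the left side equals $E\exp\{\sqrt{2\lambda}\langle\zeta,A\xi\rangle\}$. This is at most $E\exp(\lambda v\|A^T\zeta\|^2)=\prod_j\{1-2\lambda vs_j(A)^2\}^{-1/2}$. Now use $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$. ∎

A *frame* is a uniformly distributed matrix with orthonormal columns.

**Lemma 5.** *Let $Q$ be an $N\times k$ frame. Let $X$ have $k$ independent columns, all standard Gaussian or all uniform on the sphere of radius $\sqrt N$. Then $Ef(\sqrt NQ)\le Ef(\sqrt3X)$ for convex $f$. In particular, $Q$ is $(3/N)$-sub-Gaussian.*

*Proof.* In the polar decomposition $X=Q(X^TX)^{1/2}$, the factor $Q$ is a frame independent of $X^TX$. Invariance under signed permutations of the columns gives $E(X^TX)^{1/2}=bI$ for a scalar $b$. We have $E\operatorname{tr}(X^TX)=kN$ and $E\operatorname{tr}\{(X^TX)^2\}\le3kN^2$, so Hölder's inequality gives $b\ge\sqrt{N/3}$. Apply Jensen's inequality to $E(X\mid Q)=bQ$, and note that $Ef(uX)$ is nondecreasing in $u\ge0$. ∎

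**Lemma 6.** *Let $\Theta=(U,V)$, where $U$ is a $p\times k$ frame and $V$ is independent of $U$ with orthonormal columns. Let $(M_i)_{i\le m}$ have any joint law with $\Theta$, and let $\mathbf Y=(M_i+Z_i)_{i\le m}$ with independent noise. If $(M_i')$ is a conditionally independent copy of $(M_i)$ given $\Theta$, then*
$$
E\|E(UV^T\mid\mathbf Y)\|_F^2\le\frac6p\log E\exp\sum_{i\le m}\langle M_i,M_i'\rangle .
$$

*Proof.* The matrix $UV^T$ is $(3/p)$-sub-Gaussian. By the variational formula for relative entropy, $\|E(UV^T\mid\mathbf Y)\|_F^2$ is at most $6/p$ times the divergence of the posterior of $\Theta$ from its prior. The mean of this divergence is the mutual information.

The mutual information is at most $E\,\mathrm{KL}(P_{\mathbf Y\mid\Theta}\,\|\,P_0)$, where $P_0$ is the law of pure noise. By Jensen's inequality, this is at most $\log E\int(dP_{\mathbf Y\mid\Theta}/dP_0)^2dP_0$. The Gaussian second moment identity (Ingster and Suslina, 2003) gives the stated expression. ∎

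## S2. Proof of Proposition 1

*Step 1: the bias.* Since $e^{\mathrm i\theta}G$ has the law of $G$,
$$
E\,T-\operatorname{tr}(BM)=E\,\frac1\pi\int_0^{2\pi}F(B^{-1}-G-e^{\mathrm i\theta}M)\cos\theta\,d\theta .
$$
Let $\wedge^jX$ be the matrix of $j\times j$ minors of $X$, whose operator norm is $s_1(X)\cdots s_j(X)$. Then
$$
F(X)=\max_{0\le j\le k}\{\log\|\wedge^jX\|_{\rm op}+(k-j)\log\eta\}.
$$
Every minor of $B^{-1}-G-wM$ is a polynomial in $w$ of degree at most $r$. So $w\mapsto F(B^{-1}-G-wM)$ satisfies the hypotheses of Lemma 3 for every $G$. This proves the bias bound.

*Step 2: pure noise.* We claim that the closed set
$$
\mathcal G=\{G_0:\ s_{\min}(B^{-1}-zG_0)\ge3\eta\ \text{ for all }|z|\le1\}
$$
contains $G$ with probability at least $1/2$.

On the full Fock space, the free model of $G$ is $\sqrt2(\mathcal L+\mathcal R)$, where $\mathcal L_{ab}=l_{ab}$ and $\mathcal R_{ab}=(l'_{ab})^*$. Here the creation operators $l_{ab},l'_{ab}$ are isometries with mutually orthogonal ranges. These relations give
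$$
\mathcal RB\mathcal L=0,\qquad \mathcal L^*B^2\mathcal L=\mathcal RB^2\mathcal R^*=\|B\|_F^2I .
$$
Therefore
$$
B^{-1}-\sqrt2z(\mathcal L+\mathcal R)=(I-\sqrt2z\mathcal RB)\,B^{-1}\,(I-\sqrt2zB\mathcal L).
$$
For $|z|\le1$, this operator has an inverse of norm at most $\|B\|_{\rm op}(1-\sqrt2/10)^{-2}\le1/(5\eta)$.

Apply Lemma 2 to the self-adjoint dilation of $B^{-1}-zG$, for which $d=2k$, $\varsigma^2\le2k$ and $v\le2$. Do this with $u^2=\log(36k)$ at each point of a $k^{-1/2}$-net of the unit disc having at most $9k$ points. Also, $\|G\|_{\rm op}\le16\sqrt k$ with probability at least $3/4$. Thus, with probability at least $1/2$,
$$
\inf_{|z|\le1}s_{\min}(B^{-1}-zG)\ge5\eta-Ck^{1/3}.
$$
The claim follows for large $C_0$.

*Step 3: the gradient.* The functions $F$ and $T_{B,\eta}$ are Lipschitz. Suppose that $X=\sum_js_ju_jv_j^*$ has no singular value equal to $\eta$. Then $dF=\operatorname{Re}\operatorname{tr}(X^\sharp dX)$, where $X^\sharp=\sum_{s_j>\eta}s_j^{-1}v_ju_j^*$. By Fubini's theorem and dominated convergence, $dT_{B,\eta}=\operatorname{Re}\operatorname{tr}(\Gamma\,dW)$ at almost every $W$, with
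$$
\Gamma=B-\frac1\pi\int_0^{2\pi}e^{\mathrm i\theta}(B^{-1}-e^{\mathrm i\theta}W)^\sharp\cos\theta\,d\theta .
$$

Suppose that $W=W_0+W_1$, where $\operatorname{rank}(W_1)\le h$ and $s_{\min}(B^{-1}-zW_0)>\eta$ for all $|z|\le1$. Write $X=B^{-1}-e^{\mathrm i\theta}W$ and $X_0=B^{-1}-e^{\mathrm i\theta}W_0$. The mean value property of the holomorphic function $(1+z^2)(B^{-1}-zW_0)^{-1}$ gives $B=\pi^{-1}\int e^{\mathrm i\theta}X_0^{-1}\cos\theta\,d\theta$. Hence
$$
\Gamma=\frac1\pi\int_0^{2\pi}e^{\mathrm i\theta}(X_0^{-1}-X^\sharp)\cos\theta\,d\theta .
$$
The matrices $X$ and $X_0$ agree on the kernel of $W_1$, so at most $h$ singular values of $X$ lie in $[0,\eta]$. Thus $X^\sharp X=I-\Pi$ for a projection $\Pi$ of rank at most $h$, and
$$
X^\sharp-X_0^{-1}=(e^{\mathrm i\theta}X^\sharp W_1-\Pi)X_0^{-1}.
$$
This difference has rank at most $2h$. Its operator norm is at most $\|X^\sharp\|_{\rm op}+\|X_0^{-1}\|_{\rm op}\le2/\eta$. It follows that
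$$
\|\Gamma\|_F^2\le(4/\pi)^2\cdot8h/\eta^2\le13h/\eta^2 .
$$

*Step 4: concentration.* Let $G_0$ be a nearest point of $\mathcal G$ to $G$, at Frobenius distance $\varrho$. Split $G-G_0=G_1+G_2$, with $\|G_1\|_{\rm op}\le\eta$ and $\operatorname{rank}(G_2)\le\varrho^2/\eta^2$. Step 3 applies with $W_0=G_0+G_1$, $W_1=M+G_2$ and $h=r+\varrho^2/\eta^2$. For $|\lambda|\le\eta^2/9$, Lemma 1 gives
$$
E\,e^{\lambda(T-ET)}\le E\exp\{17\lambda^2(r+\varrho^2/\eta^2)/\eta^2\}\le\exp(17r\lambda^2/\eta^2+68\lambda^2/\eta^4).
$$
Since $r\ge1$ and $\eta\ge1$, the proof is complete. ∎

## S3. Proof of Proposition 2

We use the usual bounds for soft thresholding (compare Koltchinskii et al., 2011). Suppose that $\|Z^0\|_{\rm op}\le\lambda$, and put $\Xi=D_\lambda(\Delta+Z^0)-\Delta$. Then $\|\Xi\|_{\rm op}\le2\lambda$. By Weyl's inequality, the singular values of $D_\lambda(\Delta+Z^0)$ are at most those of $\Delta$. Hence
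$$
\|\Xi\|_*\le4\lambda\operatorname{rank}(\Delta),\qquad \|\Xi\|_F^2\le\min(4\lambda\|\Delta\|_*,\ 4\lambda^2q). \tag{2}
$$

A standard Gaussian matrix splits as $Z=Z^0+D_\lambda(Z)$ with $\|Z^0\|_{\rm op}\le\lambda$. For $\lambda=4\sqrt p$, the bound $P(\|Z\|_{\rm op}>2\sqrt p+u)\le e^{-u^2/2}$ gives $E\|D_\lambda(Z)\|_F^2\le2qe^{-2p}\le1$. The map $D_\lambda$ is nonexpansive in Frobenius norm. The first bound in (2) therefore gives
$$
E\|D_\lambda(Y_i)-M_i\|_*\le4\lambda r+\sqrt q\le17r\sqrt p .
$$

Thus $\Delta=\bar M-\bar D$ satisfies $E\|\Delta\|_*\le17r\sqrt p$, and $\bar Y-\bar D=\Delta+\bar Z$. Split the standard Gaussian matrix $\sqrt m\bar Z$ in the same way and apply the second bound in (2) at level $\lambda/\sqrt m$. That bound is deterministic, so dependence between $\Delta$ and $\bar Z$ is harmless. The risk is at most $C\min(rp/\sqrt m,\,pq/m)+2/m$, and the last term is absorbed by the first. ∎

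## S4. Upper bound: proof of Theorem 3, first part

The risk of $\bar Y$ is $pq/m$. We now analyse Algorithm 1.

*Size of the nets.* Each $A\in\mathcal A_l$ equals $PQ^T$, where both factors have $\min(J_l,q)$ columns, $|P|_l\le1$ and $\|Q\|_{\rm op}\le1$. Since $|PQ^T|_l\le|P|_l\|Q\|_{\rm op}$, volumetric nets for the two factors give $\log|\mathcal N_l|\le CpJ_l$.

*Error of the functionals.* Note that $mrt^2=py$ and $2\le\kappa\le3\sqrt y$. For $l\ge1$ we have $J_l=\kappa J_{l-1}\le J_{l-1}^{3/2}$, so Proposition 1 applies in Step 3 of the algorithm. It shows that $\hat\theta_{l,A}$ has bias at most $10C_0tr$ for $\langle A,\bar M\rangle$. For $u\ge1$, Chernoff's bound with $\lambda=\eta^2/170$ gives
$$
P(|\hat\theta_{l,A}-E\hat\theta_{l,A}|>10C_0tru)\le2e^{-mr\eta^2u/340}\le2e^{-cupJ_l},
$$
because $mr\eta^2\ge pyJ_{l-1}\ge pJ_l/3$. For $l=0$ the error is centered normal with variance at most $1/m$. The last bound holds again, since $mr^2t^2=rpy\ge pJ_0/9$.

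Let $\xi=\max_l\max_{A\in\mathcal N_l}|\hat\theta_{l,A}-\langle A,\bar M\rangle|$. The $J_l$ grow geometrically, so a union bound gives $P(\xi>Ctru)\le e^{-u}$ for $u\ge1$. Consequently
$$
E\xi^2\le Ct^2r^2\le C(r^2+rp/m).
$$

*Passage to the Frobenius norm.* Put $\Delta=\hat M-\bar M$. By the definition of $\hat M$, we have $|\langle A,\Delta\rangle|\le2\xi$ on every net. The difference between an element of $\mathcal A_l$ and its net point has rank at most $2J_l$, so it is a sum of two elements of $\mathcal A_l/4$. Hence $|\langle A,\Delta\rangle|\le4\xi$ on every $\mathcal A_l$.

For $\Delta\ne0$, write $\Delta/\|\Delta\|_F=\sum_{l=0}^KA_l$, where $A_l$ carries the singular values with indices in $(J_{l-1},J_l]$. For $l\ge1$ we have $\|A_l\|_{\rm op}^2\le2\|A_{l-1}\|_F^2/J_{l-1}$. Thus $|A_l|_l\le\|A_l\|_F+\sqrt2\|A_{l-1}\|_F$, with $A_{-1}=0$. By the Cauchy–Schwarz inequality,
$$
\|\Delta\|_F=\sum_l\langle A_l,\Delta\rangle\le4\xi\sum_l|A_l|_l\le10\,\xi\sqrt{K+1}.
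$$
Finally, $\kappa^2\ge e+rm/p$ gives $K+1\le1+\log(q/r)/\log\kappa\le2\ell_p(m)$. ∎

## S5. Lower bound: proof of Theorem 3, second part

**Proposition 6.** *For each $m$ there is a prior on laws of a matrix $M$, all satisfying $\operatorname{rank}(M)\le r$ and $\|M\|_F^2\le rq$, with the following properties. The mean $S$ of the law has a nonrandom norm, and $\|S\|_F^2\ge c\Psi_q(m)$. The Bayes risk for $S$, given $m$ independent noisy draws from the law, is at least $\|S\|_F^2/2$.*

This implies the lower bound in Theorem 3. Taking all $M_i$ equal and supported on $r$ fixed columns gives a normal mean problem of dimension $rp$, so $R_m\ge rp/m$. Under the prior, $E\|\bar M-S\|_F^2\le rq/m\le R_m$. Hence the Bayes risk for $S$ is at most $4R_m$.

*Proof of Proposition 6.* Let $\varepsilon>0$ be a small universal constant. The Bayes risk equals $\|S\|_F^2-E\|E(S\mid\mathbf Y)\|_F^2$, so we bound the second term.

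*Step 1: one scale.* Let $U$ be a $p\times q$ frame, and put $a^2=\varepsilon^2\min(r^2/q,\,p/m)$. Given $U$, let $M=aUHH^T/r$, where $H/\sqrt q$ is a $q\times r$ frame. Then
$$
S=aU,\qquad \|S\|_F^2=\varepsilon^2\min(r^2,\,pq/m),\qquad \|M\|_F^2=a^2q^2/r\le rq .
$$
Two draws with the same $U$ satisfy $\langle M,M'\rangle=a^2\|H^TH'\|_F^2/r^2$. The matrix $H^TH'$ is $3q$-sub-Gaussian, so Lemma 4 gives $E\,e^{\langle M,M'\rangle}\le e^{6qa^2}$. Lemma 6 with $V=I$ yields
$$
E\|E(S\mid\mathbf Y)\|_F^2\le36a^4mq/p\le36\varepsilon^2\|S\|_F^2 .
$$

Redefine $\kappa=\lceil144(e+rm/q)\rceil$. If $q<4r\kappa$, then $\ell_q(m)\le C$ and this prior suffices. Assume from now on that $q\ge4r\kappa$.

*Step 2: many scales.* Put $J_l=r\kappa^l$, and let $K\ge1$ be the largest integer with $J_K\le q/4$. Then $K\ge c\,\ell_q(m)$ and $J=\sum_{l=1}^KJ_l\le q/2$. Divide $J$ coordinates into levels of sizes $J_1,\dots,J_K$.

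Put $\beta=\varepsilon r$, and let $\Lambda$ be diagonal with entry $a_l=\beta/\sqrt{J_l}$ on level $l$. Subscripts such as $\le l$ denote principal submatrices on the indicated levels. We have
$$
\operatorname{tr}\Lambda_{\le l}\le2\beta\sqrt{J_l},\qquad (\operatorname{tr}\Lambda)^2\le\beta^2q . \tag{3}
$$

The parameter is a pair of independent frames $U$ and $V$, of sizes $p\times J$ and $q\times J$. Given them, draw
$$
M=r^{-1}U\Lambda^{1/2}HH^T\Lambda^{1/2}V^T .
$$
Here $H$ is $J\times r$, with independent row blocks $H_l$ such that $H_l/\sqrt{J_l}$ is a frame. Since $E(HH^T)=rI$ and $H^T\Lambda H=(\operatorname{tr}\Lambda)I$,
$$
S=\sum_{l=1}^Ka_lU_lV_l^T,\qquad \|S\|_F^2=K\beta^2,\qquad \|M\|_F^2=(\operatorname{tr}\Lambda)^2/r\le rq .
$$

Fix a level $l_0$ and take $\Theta=(U_{l_0},V_{l_0})$ in Lemma 6. We will show that
$$
E\exp\sum_{i\le m}\langle M_i,M_i'\rangle\le e^{3mr^2}. \tag{4}
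$$
Granting (4) for every level, Lemma 6 gives
$$
E\|E(a_lU_lV_l^T\mid\mathbf Y)\|_F^2\le\frac{18\beta^2mr}{p\kappa^l}\le\frac{\beta^2\kappa^{1-l}}8 .
$$
By Minkowski's inequality, $E\|E(S\mid\mathbf Y)\|_F^2\le\beta^2/2$, which proves the proposition.

To prove (4), put $\Omega=U^TU'$ and $O=\Lambda^{1/2}\Omega\Lambda^{1/2}$. Define $\tilde O$ in the same way from $V$ and $V'$. Then $\langle M,M'\rangle=r^{-2}\langle H^TOH',H^T\tilde OH'\rangle$. Let
$$
\varphi(O)=E_{H,H'}\exp(\|H^TOH'\|_F^2/r^2).
$$
By $2\langle A,A'\rangle\le\|A\|_F^2+\|A'\|_F^2$ and the Cauchy–Schwarz inequality, the left side of (4) is at most $\{E\varphi(O)^m\,E\varphi(\tilde O)^m\}^{1/2}$. We treat $O$. The argument for $\tilde O$ is identical.

*Step 3: a fixed overlap.* We claim that, for $\|\Omega\|_{\rm op}\le1$ and $0\le j<K$,
$$
\|O_{>j+1}\|_F\le4\beta\quad\text{implies}\quad\varphi(O)\le e^{2rJ_j}. \tag{5}
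$$
Write $O=O^{(1)}+O^{(2)}$, where $O^{(1)}$ is $O_{\le j}$ padded with zeros. By (3), $\|H^TO^{(1)}H'\|_{\rm op}\le2\beta\sqrt{J_j}$, so
$$
\|H^TO^{(1)}H'\|_F^2\le4r\beta^2J_j . \tag{6}
$$
Also $O^{(2)}=\Lambda^{1/2}\Omega^{(2)}\Lambda^{1/2}$ with $\|\Omega^{(2)}\|_{\rm op}\le2$. A nonzero entry of $O^{(2)}$ outside $O_{>j+1}$ has one index at level at most $j+1$ and the other at level at least $j+1$. The rows and columns of $\Omega$ have norm at most one, so
$$
\|O^{(2)}\|_F^2\le16\beta^2+2a_{j+1}\operatorname{tr}\Lambda_{\le j+1}\le20\beta^2 .
$$

First consider independent vectors $h$ and $h'$ whose blocks are independent and uniform on spheres of radii $\sqrt{J_l}$. They are $3$-sub-Gaussian. For $u\ge1$, call a level *coarse* if $J_l\le u^2$, and *fine* otherwise. The coarse part of $\Lambda^{1/2}h$ has squared norm at most $2\beta u$, and the fine entries of $\Lambda$ are at most $\beta/u$. Split $h^TO^{(2)}h'$ into four terms.

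- The coarse–coarse term is at most $4\beta u$ in absolute value.
- Each mixed term, given its coarse vector, is linear in its fine vector. The coefficient vector has squared norm at most $8\beta^2$.
- The fine–fine matrix has operator norm at most $2\beta/u$ and squared Frobenius norm at most $20\beta^2$. Integrate over $h'$ and then apply Lemma 4. The moment generating function of this term at $\pm u/(10\beta)$ is at most $e^{2u^2}$.

Together these give $P(|h^TO^{(2)}h'|>C\beta u)\le Ce^{-u^2}$ for all $u\ge1$. The variable $h^TO^{(2)}h'$ is symmetric, so it is $C\beta^2$-sub-Gaussian.

Now consider $E\exp\langle A,H^TO^{(2)}H'\rangle$ for an $r\times r$ matrix $A$. The laws of $H$ and $H'$ are invariant under right multiplication by orthogonal matrices, so we may take $A$ diagonal. The integrand is convex in each block separately. Lemma 5 therefore lets us replace $H$ and $H'$, one block at a time, by $\sqrt3$ times matrices with independent columns distributed as $h$. The expectation then factors over the columns and is at most $\exp(C\beta^2\|A\|_F^2)$.

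For small $\varepsilon$, Lemma 4 in dimension $r^2$ gives $E\exp(2\|H^TO^{(2)}H'\|_F^2/r^2)\le e^{r^2}$. With (6), we obtain $\varphi(O)\le\exp(8\varepsilon^2rJ_j+r^2)$. Since $J_j\ge r$, this proves (5).

*Step 4: the random overlap.* The block of $\Omega$ on level $l_0$ is the identity, and the other entries in those rows and columns vanish. This block contributes at most $\beta^2$ to $\|O_{>j}\|_F^2$. Given $U$, the rest of $\Omega$ is a submatrix of a frame in dimension at least $q/2$, so it is $(6/q)$-sub-Gaussian.

Let $\omega$ be the contribution of this remainder to $\|O_{>j}\|_F^2$. For $\lambda=qJ_{j+1}/(24\beta^2)$, Lemma 4 and (3) give $E\,e^{\lambda\omega}\le e^{12\lambda\beta^2}$. Hence
$$
P(\|O_{>j}\|_F>4\beta)\le P(\omega>15\beta^2)\le e^{-qJ_{j+1}/8}.
$$
Apply (5) with the least $j$ for which its hypothesis holds. Such a $j$ exists because $O_{>K}$ is empty. If this $j$ is positive, then $\|O_{>j}\|_F>4\beta$. By the choice of $\kappa$,
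$$
E\varphi(O)^m\le e^{2mr^2}+\sum_{j\ge1}\exp\{(2mr-q\kappa/8)J_j\}\le e^{2mr^2}+1\le e^{3mr^2}.
$$
This proves (4). ∎

## S6. Proof of Theorem 4

For the upper bound, $E\|\bar M-g(x)\|_F^2\le L^2d_m^{2\alpha}+\tau^2/m$. Apply Theorem 3 conditionally on the images. Its bound is at most $C\{\Psi_p(m)+\tau^2/m\}$, because $rp\,\ell_p(m)\le\tau^2$. Now minimize over $m$.

For the lower bound, put $\Phi(k)=\tau^2/k+\Psi_q(k)$ and $b_k=Ld_k^\alpha$, with $\Phi(0)=b_{n+1}=\infty$. Let $m$ be the largest $k\in\{1,\dots,n\}$ with $b_k^2\le\Phi(k)$, or zero if there is none. Then
$$
\min\{\Phi(m),b_{m+1}^2\}\ge\tfrac12\min_{1\le k\le n}\{b_k^2+\Phi(k)\}. \tag{7}
$$
Let $\psi(u)=(1-\|u-x\|^\alpha/d_{m+1}^\alpha)_+$, with $\psi\equiv1$ if $m=n$. The function $\psi$ vanishes at $x_i$ for $i>m$. Moreover, $\psi S$ satisfies Assumption 2 whenever $\|S\|_F\le b_{m+1}$.

If $m=0$, the functions $\pm b_1\psi\,e_1e_1^T$ generate the same data, so $R(x)\ge b_1^2$.

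If $m\ge1$, consider the prior of Proposition 6, whose laws have variance at most $rq\le\tau^2$. Consider also the prior under which $M=\zeta e_1e_1^T$, where $\zeta\sim N(\pm\tau/\sqrt m,\tau^2)$ and the sign is a uniformly random parameter. Its Bayes risk from $m$ draws is at least $c\tau^2/m$, even without noise. For one of these two priors, $\|S\|_F^2\ge c\Phi(m)$ and the Bayes risk is at least $c\|S\|_F^2$.

Use that prior and put $w=\min(1,b_{m+1}/\|S\|_F)$. Let the image at a point $u$ be distributed as $w\psi(u)M$. Assumptions 1–3 hold, and $g(x)=wS$. The regression data can be generated from $m$ noisy draws of $M$ by rescaling them and adding independent noise. Therefore
$$
R(x)\ge cw^2\|S\|_F^2\ge c\min\{\Phi(m),b_{m+1}^2\}.
$$
Inequality (7) completes the proof. ∎

## S7. Proof of Theorem 5

Put $\epsilon=n^{-1/2-\delta}$, $\nu=p^{-1/2-\delta}$, $a=1/\log p$, $\mu=a\nu p$ and $k=\lfloor1/\epsilon\rfloor$. For small $\delta$ and large $p$,
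$$
p^{1-\gamma}/\sqrt n=o(\epsilon\mu^2),\qquad \mu^2/k\ge p^\delta,\qquad k\nu^2\le1 . \tag{8}
$$

*Step 1: from bits to Gaussians.* We use devices of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $\phi$ be the standard normal density. Let $f_1$ be the $N(\sqrt2a,1)$ density conditioned on $(-\infty,1/(4\sqrt2a)]$. For large $p$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density.

Replace each bit $b$ by a draw from $f_b$. Fair bits become exactly standard normal. Planted bits become $N(\sqrt2a,1)$, with total variation error at most $np^2e^{-c\log^2p}=o(1)$ for the whole array. Next replace each entry $u$ by the pair $(u\pm\zeta)/\sqrt2$, with a fresh standard normal $\zeta$.

Up to this error, we obtain two arrays with independent noise and slices
$$
Y_i^{(h)}=1\{i\in I\}\,\Theta_0+Z_i^{(h)}\quad(h=1,2),\qquad \Theta_0=a1_{I'}1_{I''}^T .
$$
Under the null, the signal term is absent.

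*Step 2: adding known signals.* Generate $\Theta_1,\dots,\Theta_k$ independently from the law of $\Theta_0$. Independently for each $i$, form an image as follows. Use $Y_i^{(1)}$ with probability $1/2$. For each $1\le j\le k$, use $\Theta_j$ plus fresh noise with probability $\epsilon/2$. With the remaining probability, use fresh noise alone.

Under the alternative and given all the $\Theta_j$, these images are i.i.d. Their signal equals each of $\Theta_0,\dots,\Theta_k$ with probability $\epsilon/2$, and is otherwise zero. Run the estimator and multiply its output by $2/\epsilon$. Write the result as
$$
\hat S=\sum_{j=0}^k\Theta_j+\Xi .
$$
Let $\mathcal E$ be the event that $\mu^2/2\le\|\Theta_j\|_F^2\le2\mu^2$ for all $j$. Binomial tail bounds give $P(\mathcal E)\to1$. Since $2\mu^2\le p$, the assumed risk bound and (8) give $E(\|\Xi\|_F^21_{\mathcal E})=o(k\mu^2)$.

*Step 3: the test.* We have $E\langle\Theta_i,\Theta_j\rangle=\mu^2\nu^2$ for $i\ne j$, so $E\|\sum_j\Theta_j\|_F^2\le2(k+1)\mu^2$. The joint law of $(\Theta_0,\dots,\Theta_k,\Xi)$ is invariant under permutations of the $\Theta_j$, and all entries of the $\Theta_j$ are nonnegative. Therefore
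$$
E(|\langle\Xi,\Theta_0\rangle|1_{\mathcal E})\le\frac1{k+1}E\Big(\|\Xi\|_F\Big\|\sum_j\Theta_j\Big\|_F1_{\mathcal E}\Big)=o(\mu^2).
$$
Thus $\langle\hat S,\Theta_0\rangle\ge\mu^2/4$ with probability tending to one, while $\|\hat S\|_F=O_P(\mu\sqrt k)$. By (8), $\langle\hat S,\Theta_0\rangle\ge2\|\hat S\|_F\log p$ with probability tending to one.

Reject the null if $\max_i\langle\hat S,Y_i^{(2)}\rangle>\|\hat S\|_F\log p$. The noise in $Y^{(2)}$ is independent of $(\hat S,I,\Theta_0)$. Under the null, the rejection probability is at most $ne^{-(\log p)^2/2}\to0$. Under the alternative, $I$ is nonempty with probability tending to one, and its first element then causes rejection with probability tending to one.

*Step 4: the case $n=p$.* Divide the vertices of a hypergraph on $3p$ vertices into three equal parts, and keep the triples that meet every part. If each vertex joins the clique independently with probability $\nu$, the resulting array is an instance of $\mathrm{PC}(p,p,\delta)$.

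This alternative is a mixture over fixed clique sizes, and the size is at most $6p^{1/2-\delta}$ with probability tending to one. The test does not use the size. It therefore has vanishing error along some sequence of fixed sizes at most $6p^{1/2-\delta}$, which contradicts the conjecture. ∎
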